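# Triangular preconditioners for Radau IIA methods of arbitrarily high order: for coercive problems the backward Euler sweep is robust and the LU factors are not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stage equations of the $q$-stage Radau IIA method are commonly preconditioned by replacing the Butcher matrix $A$, or its inverse, by a lower triangular matrix. We study three standard choices as $q\to\infty$. For linear problems with a uniformly bounded and coercive spatial operator, possibly nonsymmetric and time dependent, we prove that GMRES with one backward Euler sweep per iteration converges, in an energy norm or its dual, at a rate independent of $q$, the time step and the mesh. The two choices based on LU factorizations lack this property, even for symmetric positive definite problems. For the lower factor of $A^{-1}$, no disk about $1$ of fixed radius less than $1$ contains the preconditioned spectrum for all $q$ and all time steps. For the lower factor of $A$ (the "LU trick"), the stationary iteration diverges for large $q$ and suitable time steps, with spectral radius at least $c\sqrt{q/\log q}$. With either factor, GMRES needs at least $c(q/\log q)^{1/5}$ iterations in the worst case. We also find the Toeplitz limit of the upper factors away from their corners. The constants are not computed.

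## 1 Introduction

Fully implicit Runge–Kutta methods combine high order with strong stability, at the price of a system that couples all stages. Consider

$$M\mathbf u'(t)+K(t)\mathbf u(t)=\mathbf f(t),\qquad \mathbf u(t)\in\mathbb R^n,$$

obtained by discretizing a parabolic equation in space. The Radau IIA method with $q$ stages has order $2q-1$, Butcher matrix $A$, weights $b_j$ and nodes $0<c_1<\dots<c_q=1$. A step of length $\tau$ requires the solution of a system of dimension $qn$. If $A$ or $A^{-1}$ is replaced by a real lower triangular matrix, this system splits into $q$ real systems of backward Euler type, which gives a natural preconditioner.

Three choices are in wide use.

- The *backward Euler sweep* through the nodes is a finite difference preconditioner in the sense of Orszag [13]. It underlies spectral deferred corrections [5] and their GMRES acceleration by Huang, Jia and Minion [10].
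- The *lower LU factor of $A$* was proposed by van der Houwen and de Swart [9]. It is also Weiser's LU trick [20] and the LD preconditioner of Rana et al. [16].
- The *lower LU factor of $A^{-1}$* was proposed by Axelsson and Neytcheva [2] and developed in [1] for stage-parallel computation.

Dravins, Serra-Capizzano and Neytcheva [4] analysed the last choice for symmetric positive definite (SPD) $M$ and $K$. They enclosed the spectrum in a disk about $1$ of radius $r_q^*$, with $r_2^*\approx0.144$ and $r_3^*\approx0.206$. They reported $r_q^*<1$ for $q\le10$ and asked for rigorous information when $q$ is large.

Other analyses of triangular preconditioners, such as [6, 11, 14], also work with a fixed number of stages. Bounds independent of $q$ are known after a change of temporal basis that decouples the stages. In particular, Smears [17] obtained one for symmetric, time-independent operators; see also the solver of [18], which is based on the eigenvalues of $A$. For spectral discretizations of elliptic problems, low-order preconditioners with degree-independent bounds are analysed in [15].

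The question behind [4] is whether a triangular preconditioner remains efficient at arbitrarily high order. We answer it for all three choices.

1. For uniformly bounded and coercive $K(t)$, the backward Euler sweep gives a GMRES rate, in an energy norm or its dual, that is independent of $q$, $\tau$ and the mesh (Theorem 1). Neither symmetry nor regularity in time is needed.
2. For the lower factor of $A$ and SPD problems, the largest spectral radius of the iteration matrix over all time steps is at least $c\sqrt{q/\log q}$ for large $q$ (Theorem 3).
3. For the lower factor of $A^{-1}$, we have $\liminf r_q^*\ge1$ (Theorem 4).
4. With either LU factor, the worst-case GMRES iteration count on SPD problems grows at least like $(q/\log q)^{1/5}$ (Theorem 5).

To our knowledge, Theorem 1 is the first convergence rate uniform in $q$ for a triangular preconditioner. The lower bounds are asymptotic and do not conflict with the good performance of the LU factors for small $q$.

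Section 2 defines the matrices, and Section 3 collects tools. Section 4 treats the Euler sweep. Section 5 determines the structure of the LU factors, and Section 6 derives the lower bounds. Section 7 lists open problems.

## 2 Stage systems and triangular preconditioners

Let $q\ge2$, let $M$ be SPD, and let $K_j$ be the value of $K$ at the $j$-th stage time. Put $D=A^{-1}$ and $\mathcal K=\tau\operatorname{diag}(K_1,\dots,K_q)$. For a $q\times q$ matrix $B$ define

$$\mathcal P_0(B)=I\otimes M+(B\otimes I)\mathcal K,\qquad \mathcal P(B)=B\otimes M+\mathcal K .$$

The stage values solve a system with matrix $\mathcal A_0=\mathcal P_0(A)$ or, in transformed form, $\mathcal A=\mathcal P(D)$.

### The backward Euler sweep

Set $c_0=0$, $I_j=[c_{j-1},c_j]$ and $h_j=c_j-c_{j-1}$. With the convention $x_0=0$, let

$$(\nabla x)_j=x_j-x_{j-1},\qquad E=\operatorname{diag}(h_j)^{-1}\nabla .$$

We precondition $\mathcal A$ by $\mathcal P(E)$, or $\mathcal A_0$ by $\mathcal P_0(E^{-1})$. The second form is the one used in deferred corrections. We assume that there are an SPD matrix $S$ and a number $\gamma\ge1$ such that

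$$v^TK_jv\ge v^TSv,\qquad |w^TK_jv|\le\gamma\,(v^TSv)^{1/2}(w^TSw)^{1/2} \tag{2.1}$$

for all $j$ and all $v,w\in\mathbb R^n$. For a constant SPD matrix $K$ one may take $S=K$ and $\gamma=1$. For conforming discretizations of a uniformly bounded and coercive bilinear form, $\gamma$ is independent of the mesh.

### The LU-based preconditioners

Here we always assume that $K_j=K$ is SPD. Write

$$D=LU,\qquad A=\tilde L\tilde U,$$

with $L,\tilde L$ lower triangular and $U,\tilde U$ unit upper triangular. Let $\mu$ run through the eigenvalues of $\tau M^{-1}K$. Then $\mathcal P(L)^{-1}\mathcal A-I$ and $\mathcal P_0(\tilde L)^{-1}\mathcal A_0-I$ are similar to direct sums of the blocks

$$(I+\mu L^{-1})^{-1}(U-I)\qquad\text{and}\qquad (I+\mu^{-1}\tilde L^{-1})^{-1}(\tilde U-I), \tag{2.2}$$

respectively. We denote by $r_q^*$ and $\tilde r_q$ the suprema over $\mu>0$ of the spectral radii of these two blocks.

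## 3 Tools: Radau nodes and the structure of the Butcher matrix

The letters $c,C$ without subscripts denote positive constants, absolute unless stated otherwise. The symbol $\asymp$ means two-sided inequalities with such constants. For fixed $\eta\in(0,\frac12)$, an index $j$ is *central* if $\eta q\le j\le(1-\eta)q$.

### 3.1 Classical facts

Let $P_k$ be the Legendre polynomials on $[0,1]$, with $P_k(1)=1$. The nodes are the zeros of $\omega=P_q-P_{q-1}$, and the quadrature rule is exact on the space $\mathbb P_{2q-2}$ of polynomials of degree at most $2q-2$. Put $p_j=P_{q-1}(c_j)$ and $\langle j\rangle=\min(j,q+1-j)$. The formula for the Radau weights and the standard estimates for Jacobi zeros and Christoffel numbers [12, 19] give

$$b_j=\frac{c_j}{q^2p_j^2},\qquad h_j\asymp b_j\asymp\frac{\langle j\rangle}{q^2}. \tag{3.1}$$

Moreover, uniformly for central $j$ as $q\to\infty$,

$$h_{j+1}/h_j\to1,\qquad b_j/h_j\to1. \tag{3.2}$$

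From (3.1) we get $c_j\asymp j^2/q^2$, $1-c_j\asymp(q-j)^2/q^2$, $c/q\le|p_j|\le C$, and

$$t(1-t)+q^{-2}\asymp q^2h_j^2\qquad(t\in I_j). \tag{3.3}$$

Let $W=\operatorname{diag}(b_j)$. We write $\|x\|^2=x^*Wx$, use the same symbol for the induced matrix norm, and write $|x|$ for the Euclidean norm. A real matrix $B$ is *accretive* if $x^TWBx\ge0$ for all real $x$.

If $x$ holds the nodal values of $g\in\mathbb P_{q-1}$, then $\|x\|=\|g\|_{L^2}$ and $(Ax)_j=\int_0^{c_j}g$. Hence $D$ maps the nodal values of $u\in\mathbb P_q$ with $u(0)=0$ to those of $u'$.

### 3.2 A Cauchy matrix

For a matrix $B$ put $B^\circ=\operatorname{diag}(p_j)^{-1}B\operatorname{diag}(p_j)$. The next lemma is an explicit form of the known diagonal coercivity of Radau IIA [7, Section IV.14].

**Lemma 3.1.** *The matrix $H=D^\circ$ has entries*

$$H_{ij}=\frac1{c_i-c_j}\quad(i\ne j),\qquad H_{jj}=\frac1{2c_j}+\frac{q^2}2\delta_{jq}.$$

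*Moreover, $D$ is accretive.*

*Proof.* With $\sigma=P_q+P_{q-1}$, the Legendre recurrences give

$$t\omega'=q\sigma,\qquad(t-1)\sigma'=q\omega,\qquad\text{so that}\qquad \omega'(c_j)=\frac{2qp_j}{c_j}=\frac2{qb_jp_j}. \tag{3.4}$$

Let $\Omega=t\omega$. Lagrange interpolation gives $D_{ij}=\Omega'(c_i)/(\Omega'(c_j)(c_i-c_j))$ for $i\neq j$, and $D_{jj}=\Omega''(c_j)/(2\Omega'(c_j))$. Now use $\Omega'(c_j)=2qp_j$ and $\Omega''=\omega'+q\sigma'$, together with $\sigma'(c_j)=0$ for $j<q$ and $\sigma'(1)=q\omega'(1)$.

Finally, with $f_j=x_j/p_j$,

$$x^TWDx=q^{-2}\sum_{i,j}c_iH_{ij}f_if_j=\tfrac12q^{-2}\Big(\sum_jf_j\Big)^2+\tfrac12f_q^2 .\qquad\square$$

Since $H+H^T\ge I$, the Euclidean norm of $H^{-1}$ is at most $2$, and all principal minors of $H$ and $H^{-1}$ are positive. Thus both LU factorizations exist and have positive pivots. For $A$ this is due to Hoffmann and de Swart [8].

### 3.3 Weights and node spacings

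**Lemma 3.2.** *The ratios $\rho_j=b_j/h_j$ are nonincreasing in $j$.*

*Proof.* By (3.4), $y=\sqrt t\,\omega$ satisfies

$$y''+Qy=0,\qquad Q=\frac{q^2}{t(1-t)}+\frac1{4t^2},\qquad y'(c_j)^2=\frac4{b_j}.$$

The function $s=Q^{-1/2}$ is concave. Indeed, it is the concave increasing function $(\xi_1^{-2}+\xi_2^{-2})^{-1/2}$ of the concave functions $\xi_1=\sqrt{t(1-t)}/q$ and $\xi_2=2t$.

Fix $1\le j<q$ and let $a\in(c_{j-1},c_j)$. For any solution $z$, the derivative of $z/y$ is a constant multiple of $y^{-2}$. So a nontrivial solution vanishing at $a$ has its next zero $T(a)$ in $(c_j,c_{j+1})$. The quotient of any two solutions takes the same value at $a$ and at $T(a)$.

For $z$ independent of $y$, the quotient $z/y$ is asymptotic to a fixed multiple of $b_i/(c_i-t)$ as $t\uparrow c_i$. Therefore

$$\lim_{a\uparrow c_j}\frac{c_{j+1}-T(a)}{c_j-a}=\frac{b_{j+1}}{b_j}. \tag{3.5}$$

Differentiating the equality of quotients gives $T'(a)=z(T(a))^2/z(a)^2$ for every solution with $z(a)\ne0$.

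We claim that $T$ is concave. Fix $a$ and choose $z(a)=1$, $z'(a)=0$. Then $T''(a)=2z(T)z'(T)T'(a)$. By Sturm separation, $z$ has exactly one zero $t_0$ in $(a,T)$. Its derivative is negative on $(a,t_0]$ and increasing on $[t_0,T]$. The function $v=sz'$ vanishes at $a$ and solves

$$v''+(Q-s''/s)v=0.$$

As $s''\le0$, Sturm comparison gives a zero of $v$ in $(a,T]$. Hence $z'(T)\ge0>z(T)$, which proves the claim.

By concavity, the quotient in (3.5) is never below its limit. Letting $a\downarrow c_{j-1}$ and using $T(a)>c_j$ gives $h_{j+1}/h_j\ge b_{j+1}/b_j$. $\square$

Put $R=\operatorname{diag}(\rho_j)$, so that $WE=R\nabla$ and $\rho_j\asymp1$. For any real numbers $a_j$, with $a_{q+1}=0$,

$$2\sum_{j=1}^qa_jz_j(\nabla z)_j=\sum_{j=1}^qa_j(\nabla z)_j^2+\sum_{j=1}^q(a_j-a_{j+1})z_j^2 . \tag{3.6}$$

Taking $a_j=\rho_j$ shows that $E$ is accretive.

## 4 Spectral analysis: uniform localization for the Euler sweep

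A bounded condition number does not by itself control GMRES. We therefore show that all convex combinations of the system matrix and the preconditioner are uniformly equivalent. This keeps the spectrum away from the whole negative real axis.

### 4.1 Two interpolation estimates

Let $J=EA$. It maps the nodal values of $g\in\mathbb P_{q-1}$ to the means of $g$ over the intervals $I_j$. Its adjoint with respect to $W$ is $\Pi R$, where $\Pi=W^{-1}A^T\nabla^T$. The vector $\Pi z$ holds the nodal values of the $L^2$ projection onto $\mathbb P_{q-1}$ of the step function equal to $z_j$ on $I_j$.

**Lemma 4.1.** *We have $\|J\|+\|J^{-1}\|\le C$ and $\|\Pi z-z\|\le C\|\nabla z\|$.*

*Proof.* We follow the method of Bernardi and Maday [3]. It uses the elementary bound

$$b_jf(c_j)^2\le C\int_{I_j}\big(f^2+h_j^2f'^2\big) \tag{4.1}$$

and two consequences of Legendre's equation. If $f=\sum a_kP_k$, then

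$$\int_0^1 t(1-t)f'^2=\sum k(k+1)a_k^2\|P_k\|^2_{L^2}.$$

If $f(0)=0$ and $f'=\sum_{k\ge1}a_kP_k$, then

$$\int_0^1\frac{f^2}{t(1-t)}=\sum\frac{a_k^2\|P_k\|_{L^2}^2}{k(k+1)}.$$

The bound on $J$ follows from the Cauchy–Schwarz inequality and (3.1).

For $J^{-1}$, let $u\in\mathbb P_q$ and the continuous piecewise linear function $v$ both vanish at $0$ and equal $z_j$ at $c_j$. Then $\|Dz\|=\|u'\|_{L^2}$ and $\|Ez\|\asymp\|v'\|_{L^2}$. Define $w$ by $w(0)=0$, with $w'$ the projection of $v'$ onto $\mathbb P_{q-1}$. Then $f=v-w$ satisfies

$$\|f'\|_{L^2}\le\|v'\|_{L^2},\qquad \int_0^1\frac{f^2}{t(1-t)}\le q^{-2}\|v'\|_{L^2}^2 .$$

The polynomial $u-w$ interpolates $f$ and vanishes at $0$ and $1$. Exactness of the quadrature, (4.1) and (3.3) give

$$\|(u-w)'\|_{L^2}^2\le q^2\int_0^1\frac{(u-w)^2}{t(1-t)}=q^2\sum_{j<q}\frac{b_jf(c_j)^2}{c_j(1-c_j)}\le C\|v'\|_{L^2}^2 .$$

Thus $\|Dz\|\le C\|Ez\|$.

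For the last assertion, put $\delta=\|\nabla z\|$ and let $\psi$ be the projection of $v$ onto $\mathbb P_{q-1}$. By (3.3), $\int t(1-t)v'^2\le Cq^2\delta^2$. Hence

$$\|v-\psi\|_{L^2}\le C\delta,\qquad \int_0^1 t(1-t)\psi'^2\le Cq^2\delta^2.$$

The $q$-point Gauss rule has nodes with $t(1-t)\ge cq^{-2}$, and so $\int\psi'^2\le Cq^2\int t(1-t)\psi'^2$. With (3.3) this gives $\sum_jh_j^2\int_{I_j}\psi'^2\le C\delta^2$.

By (4.1), applied to $v-\psi$, the nodal vector of $\psi$ is within $C\delta$ of $z$. It is also within $C\delta$ of $\Pi z$, because $v$ is within $C\delta$ of the step function in $L^2$. $\square$

### 4.2 Convex combinations

**Proposition 4.2.** *Let $J_\theta=(1-\theta)I+\theta J$. Then $\|J_\theta^{-1}\|\le C$ for all $q$ and all $\theta\in[0,1]$.*

*Proof.* A Neumann series covers $\theta\le\theta_0$, for an absolute $\theta_0>0$. Let $\theta\ge\theta_0$. The adjoint of $J_\theta$ is $\Pi((1-\theta)\Pi^{-1}+\theta R)$, and $\|\Pi^{-1}\|\le C$. So it suffices to prove $\|z\|\le C\|g\|$ for real vectors related by

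$$g=(1-\theta)\Pi^{-1}z+\theta Rz .$$

Since $g=((1-\theta)I+\theta R)z+(1-\theta)\Pi^{-1}(z-\Pi z)$, Lemma 4.1 gives

$$\|z\|\le C\|g\|+C\|\nabla z\|. \tag{4.2}$$

Also, $\Pi^{-1}=\nabla^{-T}D^TW$ implies that, for every $x$,

$$g^T\nabla x=(1-\theta)z^TWDx+\theta z^TR\nabla x . \tag{4.3}$$

We use two test vectors. The first controls $z$ near the ends of the interval, and the second controls it elsewhere.

*First test.* Take $x=z$. Accretivity of $D$ and (3.6) give $|\nabla z|^2+z_q^2\le C|g|\,|\nabla z|$. Hence

$$|\nabla z|^2+z_q^2\le C|g|^2\le Cq^2\|g\|^2 .$$

Summing differences from the nearer end yields $z_j^2\le C\langle j\rangle q^2\|g\|^2$. We use this where $\langle j\rangle\le\ell$, and use $q^{-2}\le Cb_j/\ell$ elsewhere. For every integer $\ell\ge1$ we obtain

$$q^{-2}|z|^2\le C\ell^2\|g\|^2+C\ell^{-1}\|z\|^2 . \tag{4.4}$$

*Second test.* Put $a=1+q^{-2}$ and $\beta_j=q^{-1}\sqrt{c_j(a-c_j)}$, and take $x_j=\beta_jz_j$. We have $\beta_j\asymp b_j$ and $|\beta_j^2-\beta_{j-1}^2|\le2q^{-2}h_j$. Therefore $|\beta_j-\beta_{j-1}|\le Cq^{-2}$.

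The left side of (4.3) is at most $C\|g\|\|z\|$. Next,

$$z^TR\nabla x=\sum_j\rho_j\beta_jz_j(\nabla z)_j+\sum_j\rho_j(\beta_j-\beta_{j-1})z_jz_{j-1}\ge c\|\nabla z\|^2-Cq^{-2}|z|^2 ,$$

by (3.6) with $a_j=\rho_j\beta_j$ and Lemma 3.2.

For the remaining term put $y_j=x_j/(qp_j)$, $s(t)=\sqrt{t/(a-t)}$ and $s_j=s(c_j)$. Then $c_j/\beta_j=qs_j$, and Lemma 3.1 gives

$$z^TWDx=q\sum_{i,j}s_iH_{ij}y_iy_j\ge\frac q2\sum_{i\ne j}\frac{s_i-s_j}{c_i-c_j}\,y_iy_j .$$

The Loewner matrix of $s$, with diagonal entries $s'(c_j)$, has entries

$$\frac{(1+s_i^2)(1+s_j^2)}{a(s_i+s_j)}.$$

It is positive semidefinite, since $1/(s_i+s_j)=\int_0^\infty e^{-s_it}e^{-s_jt}\,dt$. Thus

$$z^TWDx\ge-\frac q2\sum_js'(c_j)y_j^2=-\sum_j\frac{a\,b_j}{4q^2\beta_j}z_j^2\ge-Cq^{-2}|z|^2 .$$

Altogether, $\|\nabla z\|^2\le C\|g\|\|z\|+Cq^{-2}|z|^2$. With (4.2) and (4.4),

$$\|z\|^2\le C\ell^2\|g\|^2+C\|g\|\|z\|+C\ell^{-1}\|z\|^2 .$$

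A sufficiently large absolute $\ell$ completes the proof. $\square$

### 4.3 The full system

For an SPD matrix $G$, write $\|\mathbf x\|_G^2=\sum_jb_j\mathbf x_j^*G\mathbf x_j$. We pass to the full system by a discrete version of Lions' maximal regularity argument.

Let $Z$ be invertible and accretive. By (2.1),

$$\mathbf x^T(W\otimes I)\mathcal P(Z)\mathbf x\ge\tau\|\mathbf x\|_S^2,\qquad \|\mathcal K\mathbf x\|_{S^{-1}}\le\gamma\tau\|\mathbf x\|_S .$$

Hence $\tau\|\mathcal P(Z)^{-1}\mathbf r\|_S\le\|\mathbf r\|_{S^{-1}}$ and $\|(Z\otimes M)\mathcal P(Z)^{-1}\|_{S^{-1}}\le1+\gamma$. For any $Z'$ we have

$$\begin{aligned}\mathcal P(Z')\mathcal P(Z)^{-1}&=I+\big((Z'Z^{-1}-I)\otimes I\big)(Z\otimes M)\mathcal P(Z)^{-1},\\ \mathcal P_0(Z)^{-1}\mathcal P_0(Z')&=I+\mathcal P(Z^{-1})^{-1}\big((Z^{-1}Z'-I)\otimes I\big)\mathcal K .\end{aligned}$$

In the first line, take $Z,Z'$ from the family $(1-\theta)D+\theta E=J_\theta D$. In the second, take them from $(1-\theta)A+\theta E^{-1}=E^{-1}J_{1-\theta}$. Both families are accretive for $\theta\in[0,1]$. By Lemma 4.1 and Proposition 4.2, the two products are bounded by $C\gamma$, in $\|\cdot\|_{S^{-1}}$ and $\|\cdot\|_S$ respectively.

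These estimates lead to the first main result.

**Theorem 1.** *Let $M$ be SPD and assume (2.1). Let $X$ be either $\mathcal A\,\mathcal P(E)^{-1}$ with the norm $\|\cdot\|_{S^{-1}}$, or $\mathcal P_0(E^{-1})^{-1}\mathcal A_0$ with the norm $\|\cdot\|_S$. Then the following hold for all $q$, $n$ and $\tau>0$.*

- *With $\Gamma=C\gamma$,*
$$\|X\|\le\Gamma,\qquad\|(X+tI)^{-1}\|\le\frac\Gamma{1+t}\quad(t\ge0). \tag{4.5}$$
- *There is a real polynomial $\varphi$, depending only on $\gamma$, with $\varphi(0)=1$ and $\|\varphi(X)\|\le\frac12$.*
- *With $m=\deg\varphi$, GMRES in this norm, either full or restarted every $m$ steps, satisfies $\|\mathbf r_{km}\|\le2^{-k}\|\mathbf r_0\|$.*

*Proof.* The matrix $(X+tI)/(1+t)$ is the preconditioned convex combination with $\theta=t/(1+t)$. So the estimates above give (4.5). We may assume $\Gamma\ge1$. Let

$$\Sigma=\{z\in\mathbb C:\ |z|\le\Gamma+1,\ \operatorname{dist}(z,(-\infty,0])\ge1/(2\Gamma)\}.$$

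By Neumann series, the spectrum of $X$ lies in the interior of $\Sigma$, and $\|(zI-X)^{-1}\|\le2\Gamma$ on $\partial\Sigma$.

The complement of $\Sigma$ is connected and contains $0$. By Runge's theorem, $1/z$ is a uniform limit of polynomials $\psi$ on $\Sigma$. By symmetry they may be taken real. Choose one such that $\varphi=1-z\psi$ satisfies $|\varphi|\le\pi/(2\Gamma\operatorname{length}(\partial\Sigma))$ on $\Sigma$. Cauchy's formula gives $\|\varphi(X)\|\le\frac12$. The last assertion follows from the minimal residual property. $\square$

**Remark 4.3.** A residual reduction by $\varepsilon\le\frac12$ costs $O_\gamma(q\log(1/\varepsilon))$ solves with the real matrices $M+\tau h_jK_j$. The theorem assumes that these solves are exact. It makes no claim about the sweep without acceleration.

The dependence on $\gamma$ cannot be removed. For $\mathcal A$, the bound on $X^{-1}$ fails in the skew-symmetric limit, whichever triangular matrix is used.

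**Proposition 4.4.** *For any lower triangular $q\times q$ matrices $B_q$,*

$$\sup_{\xi\in\mathbb R}\|(B_q+\mathrm i\xi I)(D+\mathrm i\xi I)^{-1}\|\to\infty\qquad(q\to\infty).$$

*Proof.* Otherwise, along a subsequence, $\|(B_q-D)x\|\le\kappa\|(D+\mathrm i\xi I)x\|$ for all $x$ and $\xi$, with $\kappa$ fixed. Let $k=\lfloor q/2\rfloor$. Take a finitely supported $f\in\ell^2(\mathbb Z)$ and identify its index $0$ with $k$.

By (3.2), $h_kHf\to\mathcal Cf$ entrywise, where $\mathcal C_{ij}=1/(i-j)$ and $\mathcal C_{ii}=0$. By (3.1) and dominated convergence, this also holds in $\ell^2$. Since $\|\operatorname{diag}(p_j)f\|^2=q^{-2}\sum c_j|f_j|^2$, we obtain

$$\limsup\big|h_k((B_q^\circ-H)f)_k\big|\le C\kappa\,|(\mathcal C+\mathrm i\xi)f|\qquad(\xi\in\mathbb R).$$

The Fourier symbol of $\mathcal C$ is $\mathrm i(\pi-\vartheta)$, $0<\vartheta<2\pi$. Split the unit vector $e_1$ as $f^1+\dots+f^\ell$, with Fourier supports in $\ell$ equal arcs. For suitable $\xi_l$,

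$$\sum_l|(\mathcal C+\mathrm i\xi_l)f^l|\le\pi\ell^{-1/2}.$$

Truncating all $f^l$ to one large window preserves their sum and at most doubles this bound. But for $f=e_1$ the limit superior above equals $1$, because $B_q$ is lower triangular. This is a contradiction for large $\ell$. $\square$

## 5 Spectral analysis: asymptotic structure of the LU factors

We treat both factorizations together. Let $B^\sharp$ be the reflection of $B$ in its antidiagonal. This operation reverses products and preserves traces and both kinds of triangularity. Define

| | $x_i$ | $\mathsf H$ | $\mathsf L$ | $I-N$ |
|---|---|---|---|---|
| Case 1 | $c_i$ | $H$ | $L^\circ$ | $U^\circ$ |
| Case 2 | $1-c_{q+1-i}$ | $H^\sharp$ | $(\tilde L^{-1})^{\circ\sharp}$ | $(\tilde U^{-1})^{\circ\sharp}$ |

In both cases $\mathsf H=\mathsf L(I-N)$, with $N$ strictly upper triangular, and $\mathsf H_{ij}=1/(x_i-x_j)$ for $i\ne j$. The diagonal entries $\Delta_i=\mathsf H_{ii}$ are at least $\frac12$, and they are bounded for central $i$. Put $V=(I-N)^{-1}$.

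### 5.1 Sign structure

**Lemma 5.1.** *In both cases $N\ge0$ entrywise, with row sums at most $1$. In Case 1, moreover, $N_{k,k+1}\ge c$ for all $k<q$.*

*Proof. Case 1.* Let $k<q$. Write row $k$ of $L^{-1}$ as $(b_j\psi(c_j))_j$ with $\psi\in\mathbb P_{q-1}$. Then $\psi(c_j)=0$ for $j>k$. Quadrature and integration by parts in $U=L^{-1}D$ give $U_{kj}=-b_j\psi'(c_j)$.

So $\psi'$ vanishes at $c_1,\dots,c_{k-1}$. By Rolle's theorem it also vanishes at points $\xi_j\in(c_{j-1},c_j)$, $j\ge k+2$. These are all of its $q-2$ zeros. Thus $\psi'/\omega$ is a nonzero multiple of

$$\frac1{t-c_k}\cdot\frac{\prod_{j\ge k+2}(t-\xi_j)}{\prod_{j\ge k+1}(t-c_j)} .$$

By interlacing, this function has positive residues at $c_j$ for $j>k$. All its residues sum to zero, since it is $O(t^{-2})$ at infinity. By (3.4) they are proportional to $U^\circ_{kj}$. Hence $N_{kj}>0$ and $\sum_jN_{kj}=1$. In particular, $N_{q-1,q}=1$.

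For $k\le q-2$, insert the partial fraction expansion into $\int_{I_{k+2}}\psi'=0$. The terms with $j\ge k+2$ have a common sign, and dropping them gives

$$N_{k,k+1}\int_{I_{k+2}}\frac{|\omega|}{t-c_{k+1}}\ge\int_{I_{k+2}}\frac{|\omega|}{t-c_k}.$$

Up to absolute constants, we may replace $\omega$ by the function $y$ from Lemma 3.2. Let $h=h_{k+2}$ and $y_1=|y'(c_{k+1})|$. Concavity of $|y|$ gives $|y|\le y_1(t-c_{k+1})$ on $I_{k+2}$. On the left half of this interval $Qh^2\le C$, so the differential equation gives $|y|\ge\frac12y_1(t-c_{k+1})$ for $t-c_{k+1}\le ch$. Both integrals are therefore $\asymp y_1h$, and $N_{k,k+1}\ge c$.

*Case 2.* Let $u\in\mathbb P_q$, with $u(0)=0$, interpolate column $k$ of $\tilde L$. Then $u(c_j)=0$ for $j<k$, and $u'(c_j)=(\tilde U^{-1})_{jk}$ vanishes for $j>k$. Counting zeros again, $u'/\omega$ is a nonzero multiple of

$$\frac1{t-c_k}\prod_{j<k}\frac{t-\xi_j}{t-c_j}=\sum_{j\le k}\frac{a_j}{t-c_j},\qquad\xi_j\in(c_{j-1},c_j).$$

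Here $a_k>0$, and $a_j<0$ for $j<k$. Evaluation at $0$ gives $\sum a_j/c_j>0$. By (3.4), $a_j/c_j$ is proportional to $(\tilde U^{-1})^\circ_{jk}$. Reflection gives the assertion. $\square$

From $V=I+NV$ and $\mathsf L=\mathsf HV$ we deduce

$$0\le V_{ik}\le1,\qquad \tfrac12\le\mathsf L_{jk}\le Cq^3\quad(j\ge k). \tag{5.1}$$

### 5.2 A square-root law

Fix a central $k$. For $i\le k$ put $v_i=V_{ik}$ and $d_i=x_k-x_i$, and let

$$\Lambda=\mathsf L_{kk},\qquad\chi(s)=\sum_{i\le k}\frac{v_i}{s+d_i}\quad(s>0).$$

**Lemma 5.2.** *For $q\ge q_0(\eta)$, with constants depending on $\eta$,*

$$\Lambda\asymp q,\qquad\chi(s)\le C\sqrt{q/s}\quad(s\ge1/q),\qquad\sum_{d=0}^rV_{k-d,k}\asymp\sqrt r\quad(1\le r\le\eta q/2).$$

*Proof.* Column $k$ of $\mathsf HV=\mathsf L$ gives

$$\sum_{j\le k,\ j\ne i}\frac{v_j}{x_i-x_j}=\Lambda\delta_{ik}-\Delta_iv_i\qquad(i\le k). \tag{5.2}$$

Multiplying by $v_i$ and summing gives $\Lambda=\sum\Delta_iv_i^2$. Now expand $\chi^2$, split each cross term into partial fractions, and use (5.2). The result is the exact identity

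$$\chi(s)^2=\sum_i\frac{v_i^2}{(s+d_i)^2}+\frac2s\sum_i\Delta_iv_i^2\,\frac{d_i}{s+d_i}. \tag{5.3}$$

Since $0\le v_i\le1$, it follows that $\chi^2\le(\chi+2\Lambda)/s$. Thus $\chi\le1/s+\sqrt{2\Lambda/s}$.

Equation (5.2) with $i=k$ gives $\Lambda\le\Delta_k+C\chi(1/q)$, and hence $\Lambda\le Cq$. This proves the bound on $\chi$. Comparing the equations for $i=k-1$ and $i=k$ gives $1/d_{k-1}\le\Delta_{k-1}+C\Lambda$, and hence $\Lambda\ge cq$.

Choose $\delta=\delta(\eta)>0$ so small that $\sum_{d_i\le\delta}\Delta_iv_i^2\le C(\delta q+1)\le\Lambda/2$. Then (5.3) gives $\chi(s)^2\ge\Lambda/(2s)$ for $s\le\delta$.

Let $m(s)=\sum_{d_i\le s}v_i$. For $0<\varepsilon<1$,

$$m(s)\le2s\chi(s),\qquad\chi(\varepsilon s)\le\frac{m(s)}{\varepsilon s}+2\chi(s).$$

The first inequality gives $m(s)\le C\sqrt{qs}$ for $s\ge1/q$. The second, with $\varepsilon$ small and fixed, gives $m(s)\ge c\sqrt{qs}$ for $1/q\le s\le\delta$. Since $d_{k-r}\asymp r/q$ and $m$ is nondecreasing with $m\ge1$, the last assertion follows. $\square$

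Take $\eta=\frac14$ and apply the lemma $\ell$ times with $r=\lfloor q/(8\ell)\rfloor$, starting from $k=\lfloor3q/4\rfloor$. This gives an absolute $\alpha>0$ such that

$$\mathbf 1^TV^\ell\mathbf 1\ge(\alpha q/\ell)^{\ell/2}\qquad(\ell\ge1). \tag{5.4}$$

If $q<8\ell$ or $q<q_0$, the inequality is trivial once $\alpha$ is small.

### 5.3 The Toeplitz limit

**Theorem 2.** *Let $u$ be the outer function in the unit disk with $u(0)=1$ and*

$$|u(e^{\mathrm i\vartheta})|^2=\frac e\pi\,\vartheta\cot\frac\vartheta2\qquad(|\vartheta|<\pi).$$

*As $q\to\infty$, for fixed $d\ge0$ and uniformly for central $k$, the entries $U_{k,k+d}$ and $\tilde U_{k,k+d}$ tend to the $d$-th Taylor coefficients of $u$ and $1/u$, respectively. Also, $h_kL_{kk}$ and $h_k/\tilde L_{kk}$ tend to $\pi/e$.*

*Proof.* Take any sequence of central indices with $q\to\infty$. Along a subsequence, $V_{k-d,k}\to\hat v_d$ for every $d$, and $(x_k-x_{k-1})\Lambda\to\Lambda_0\in(0,\infty)$.

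By Lemma 5.2, $q^{-1}\sum_{d_i\ge r/q}v_i/d_i\le Cr^{-1/2}$. Together with (3.2), this lets us pass to the limit in (5.2):

$$\sum_{l\ge0,\ l\ne d}\frac{\hat v_l}{l-d}=\Lambda_0\delta_{d0}\qquad(d\ge0).$$

We solve this equation by the Wiener–Hopf method. The function $v(z)=\sum\hat v_dz^d$ satisfies $v(0)=1$ and, by Lemma 5.2,

$$|v(z)|\le C(1-|z|)^{-1/2}. \tag{5.5}$$

For $|z|<1$ with $z\notin[0,1)$, and with the principal logarithm,

$$\int_0^1\frac{t^l\,dt}{t-z}=-z^l\log(-z)+\sum_{d\ge0,\ d\ne l}\frac{z^d}{l-d}.$$

Multiplying by $\hat v_l$ and summing the absolutely convergent series gives

$$v(z)\log(-z)=G(z):=\Lambda_0+\int_0^1\frac{v(t)}{z-t}\,dt .$$

This continues $v$ analytically to $\mathbb C\setminus[1,\infty)$, since (5.5) excludes a pole at $-1$.

Near $1$ we have $|v(z)|\le C|1-z|^{-1/2}$. Where $\operatorname{dist}(z,[0,1])\ge|1-z|/2$, this follows by estimating $G$. Elsewhere it follows from (5.5).

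The function $\Theta(z)=v(z)G(1/z)$ is analytic off $[1,\infty)$, with $\Theta(0)=\Lambda_0$. Off $[0,\infty)$ it satisfies

$$\Theta(z)=-v(z)v(1/z)\log(-z)=-\Theta(1/z).$$

So it extends to the Riemann sphere with at most a simple pole at $1$. Therefore $\Theta(z)=\Lambda_0(1+z)/(1-z)$, and

$$|v(-e^{\mathrm i\vartheta})|^2=\Lambda_0\,\frac{\tan(\vartheta/2)}{\vartheta}.$$

The same identities show that $v$ has no zero in the closed disk minus $\{1\}$, and that $|v(z)|\ge c|1-z|^{-1/2}$ near $1$. Thus $(1-z)^{1/2}v(z)$ and its reciprocal are bounded in the disk, and $v$ is outer.

Since $v(0)=1$, the mean of $\log|v|$ on the circle is zero. This gives $\log\Lambda_0=\log\pi-1$. Hence $v(z)=1/u(-z)$ for every subsequence.

Finally, the $p_j$ alternate in sign by (3.4), and $p_{k+1}/p_k\to-1$ by (3.1) and (3.2). Undoing the diagonal similarity proves the theorem. $\square$

**Remark 5.3.** The function $u$ has a square-root zero at $-1$. So the limit symbol of $U$ vanishes at the highest temporal frequency, and that of $\tilde U$ is unbounded there. The eigenvalues of $U$ and $\tilde U$ all equal $1$ and do not show this.

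## 6 Spectral analysis: lower bounds for the LU-based preconditioners

The next lemma converts growth of the powers of a nilpotent matrix into eigenvalue bounds for the families (2.2).

**Lemma 6.1.** *Let $B$ be lower triangular of order $q$ with positive diagonal, and let $Z$ be nilpotent. Suppose that $(I+\varepsilon B)^{-1}Z$ has spectral radius at most $r$ for all $\varepsilon>0$. Then*

$$|\operatorname{tr}(BZ^\ell)|\le2e\,\ell^2q^3\,(\operatorname{tr}B)\,r^\ell\qquad(\ell\ge1).$$

*Proof.* The function

$$f(\varepsilon)=\det(I+\varepsilon B)^\ell\operatorname{tr}\big(((I+\varepsilon B)^{-1}Z)^\ell\big)$$

is a polynomial of degree at most $\ell q$. Since $\operatorname{tr}Z^\ell=0$, we have $f'(0)=-\ell\operatorname{tr}(BZ^\ell)$. On $[0,a]$ with $a=1/(\ell\operatorname{tr}B)$, we have $|f|\le e\,q\,r^\ell$. Now apply Markov's inequality $|f'(0)|\le2(\deg f)^2a^{-1}\max_{[0,a]}|f|$. $\square$

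### 6.1 The lower factor of $A$

**Theorem 3.** *For all sufficiently large $q$,*

$$\tilde r_q\ge c\sqrt{q/\log q}.$$

*Consequently, for all sufficiently large $q$ and every SPD pair $M,K$, there is a time step for which the iteration matrix $I-\mathcal P_0(\tilde L)^{-1}\mathcal A_0$ has spectral radius greater than $1$.*

*Proof.* Apply Lemma 6.1 with $B=\tilde L^{-1}$ and $Z=\tilde U-I$. In the notation of Case 2, $\operatorname{tr}(BZ^j)=\operatorname{tr}(\mathsf L(V-I)^j)$. By (5.4), (5.1) and the binomial theorem,

$$\tfrac12(\alpha q/\ell)^{\ell/2}\le\tfrac12\mathbf 1^TV^\ell\mathbf 1\le\operatorname{tr}(\mathsf LV^\ell)\le C\ell^2q^7(1+\tilde r_q)^\ell .$$

Take $\ell=\lceil\log q\rceil$ and extract $\ell$-th roots. For the last assertion, note that any $\mu>0$ is an eigenvalue of $\tau M^{-1}K$ for some $\tau$. $\square$

### 6.2 The lower factor of $A^{-1}$

Here the traces have no evident sign. We exclude cancellation by the maximum principle.

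**Theorem 4.** $\displaystyle\liminf_{q\to\infty}r_q^*\ge1$.

*Proof.* Suppose that $r_q^*\le r$ along a subsequence, with $0<r<1$. In the notation of Case 1, define

$$F_q(w)=w^q\operatorname{tr}\big(\mathsf L^{-1}(wI-N)^{-1}\big)=\sum_{\ell=0}^{q-1}\operatorname{tr}(\mathsf L^{-1}N^\ell)\,w^{q-1-\ell}.$$

Since $\operatorname{tr}\mathsf L^{-1}\le2q$, Lemma 6.1 gives

$$|F_q(w)|\le Cq^7\max(r,|w|)^{q-1}. \tag{6.1}$$

Let $\nu(z)=1-u(-z)=\sum_{d\ge1}\nu_dz^d$. By Theorem 2, $N_{k,k+d}\to\nu_d$ for central $k$. So $\nu_d\ge0$ and $\nu_1>0$ by Lemma 5.1. Also $\nu(z)\to1$ as $z\uparrow1$.

The last row of $L^{-1}=UA$ is $(b_1,\dots,b_q)$. Hence $F_q(0)=b_1p_1\prod_kN_{k,k+1}$. All the $N_{k,k+1}$ lie in $[c,1]$, and $\eta$ is arbitrary, so

$$|F_q(0)|^{1/q}\to\nu_1 . \tag{6.2}$$

For $w\in[0,1)$, the equation $\nu(z)=w$ has a simple root $z(w)\in[0,1)$. As $\nu_d\ge0$ and $\nu_1>0$, every other root has larger modulus. By Rouché's theorem, there is a domain $\mathcal O\supset[0,1)$ on which the root $z(w)$ of least modulus remains unique, analytic and inside the unit disk. The function $g(w)=w/z(w)$ is analytic and zero-free on $\mathcal O$, with $g(0)=\nu_1$.

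We claim that

$$\limsup|F_q(w)|^{1/q}\le|g(w)|\qquad(w\in\mathcal O\setminus\{0\}). \tag{6.3}$$

Fix $0<s<|z(w)|$ and put $(N_s)_{ij}=s^{j-i}N_{ij}$. The function $1/(w-\nu(sz))$ has summable Taylor coefficients. In the row-sum norm, the central diagonal block of $wI-N_s$ differs by $o(1)$ from the triangular Toeplitz matrix with symbol $w-\nu(sz)$. Its inverse is therefore bounded uniformly for large $q$.

The two remaining diagonal blocks have order at most $\eta q+1$. By finite Neumann series, their inverses have norm at most $C_w^{\eta q+1}$, where $C_w$ depends only on $w$. Block back substitution then shows that the entries of $(wI-N)^{-1}$ are $O(s^{-q}C_w^{2\eta q})$. The entries of $\mathsf L^{-1}=(I-N)H^{-1}$ have modulus at most $4$. Letting $q\to\infty$, then $\eta\to0$ and $s\uparrow|z(w)|$, proves (6.3).

The functions $q^{-1}\log|F_q|-\log|g|$ are subharmonic on $\mathcal O$ and locally uniformly bounded above, by (6.1). So the upper semicontinuous regularization of their limit superior is subharmonic. By (6.2) and (6.3), it is nonpositive and vanishes at $0$. By the maximum principle it vanishes identically.

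However, by (6.1) it is at most $\log|z(w)|<0$ near any point of $(r,1)$. This is a contradiction. $\square$

### 6.3 GMRES

**Theorem 5.** *Let $M,K,G$ be SPD of order $n\ge q$. Apply GMRES in the inner product given by $W\otimes G$ or $I\otimes G$, with left or right preconditioning, to either*

- *$\mathcal A$ with the preconditioner $\mathcal P(L)$ and sufficiently small $\tau$, or*
- *$\mathcal A_0$ with the preconditioner $\mathcal P_0(\tilde L)$ and sufficiently large $\tau$.*

*Then, for some initial residual, at least $c(q/\log q)^{1/5}$ iterations are needed to halve the residual norm. The constant $c$ is absolute. The threshold for $\tau$ may depend on $q,M,K,G$.*

*Proof.* We may assume that $q$ is large. In this proof, norms on $\mathbb R^q$ refer to the chosen inner product, $W$ or $I$.

As $\tau\to0$ or $\tau\to\infty$, respectively, the preconditioned matrix tends to $Z\otimes I$. Here $Z$ is $U$ or $DUD^{-1}$ in Case 1, and $\tilde U$ or $A\tilde UA^{-1}$ in Case 2. By Section 3, the matrices $W$, $D$ and $\operatorname{diag}(p_j)$ have condition numbers at most $q^C$. Hence the norm of a function of $Z$ agrees, up to a factor $q^C$, with that of the same function of $I-N$ in Case 1 and of $V$ in Case 2.

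Let $1/q\le\lambda\le1/2$. The term $\ell=\lfloor\alpha q\lambda^2/e\rfloor$ of the Neumann series and (5.4) give

$$\mathbf 1^T(I-\lambda V)^{-1}\mathbf 1\ge e^{cq\lambda^2-1}.$$

Put $z=\lambda$ in Case 1 and $z=1/\lambda$ in Case 2. Then $\|(Z-zI)^{-1}\|\ge q^{-C}e^{cq\lambda^2}$. So some unit vector $x$ satisfies $\|(Z-zI)x\|\le q^Ce^{-cq\lambda^2}$.

Suppose that $\varphi(0)=1$, $\|\varphi(Z)\|\le\frac23$ and $\deg\varphi\le m$, where $1\le m\le(q/\log q)^{1/5}$. Let $|\varphi|_1$ be the sum of the moduli of the coefficients of $\varphi$. Applying $\varphi(Z)$ to $x$ and using $\|Z\|,|z|\le q^C$, we find

$$|\varphi(z)|\le\tfrac23+q^{Cm}|\varphi|_1e^{-cq\lambda^2}. \tag{6.4}$$

On the fixed $z$-interval corresponding to $\lambda\in[\frac14,\frac12]$, we have $|\varphi|_1\le C^m\max|\varphi|$. For large $q$, (6.4) then gives $|\varphi|_1\le2C^m$. Using (6.4) again,

$$|\varphi(z)|\le\tfrac34\qquad\text{for }\lambda_0:=C\sqrt{m\log q/q}\le\lambda\le\tfrac12 .$$

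In both cases $z$ fills an interval of positive numbers whose endpoints have ratio $2\lambda_0$. The extremal property of Chebyshev polynomials gives $1=\varphi(0)\le\frac34\exp(Cm\sqrt{\lambda_0})$. Hence $m^5\ge cq/\log q$.

It remains to find a single residual. Let $m$ be the largest integer below this bound. Then $\|\varphi(Z)\|>\frac23$ for all $\varphi\in\mathbb P_m$ with $\varphi(0)=1$. In particular, the minimal polynomial of $Z$ has degree greater than $m$.

In orthonormal coordinates, $\|\varphi(Z)\|^2$ is the maximum of $\operatorname{tr}(\varphi(Z)Y\varphi(Z)^T)$ over positive semidefinite $Y$ of trace $1$. This expression is convex in $\varphi$ and linear in $Y$. The minimax theorem gives one $Y$ for which it is at least $\frac49$ for all admissible $\varphi$. Replace $Y$ by the positive definite matrix $\frac34Y+\frac1{4q}I$, for which it is at least $\frac13$.

Since $n\ge q$, we can pad $Y^{1/2}$ with zero columns and regard it as a unit vector $\mathbf r\in\mathbb R^q\otimes\mathbb R^n$. Then $\|\varphi(Z\otimes I)\mathbf r\|^2\ge\frac13$ for all admissible $\varphi$. The vectors $(Z\otimes I)^j\mathbf r$, $1\le j\le m$, are linearly independent. So the $m$-th GMRES residual depends continuously on the matrix near $Z\otimes I$, and its norm exceeds $\frac12$ for the stated values of $\tau$. $\square$

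## 7 Conclusions

For uniformly bounded and coercive problems, a real triangular preconditioner can be robust at arbitrarily high order, and the backward Euler sweep with GMRES is one. The two LU-based choices give nilpotent iteration matrices in one limit of the time step. Their upper factors nevertheless approach Toeplitz matrices whose symbols vanish or blow up, and neither choice is robust in $q$.

Several questions remain.

- The proofs give no usable value for the GMRES rate in Theorem 1, or for the first $q$ at which the LU trick diverges. Both would be needed to compare the methods at moderate order.
- Theorem 4 gives no rate, and the exponent $1/5$ is probably not sharp. Heuristically, the right-angled corner of the range of $u$ at the origin suggests $1/3$.
- Theorem 1 concerns exact block solves. Inexact solves, and the stability of a stage-parallel diagonalization of $E$, need separate study.
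- The corresponding questions for Gauss and Lobatto tableaux are not treated here.

## References

1. O. Axelsson, I. Dravins, M. Neytcheva, Stage-parallel preconditioners for implicit Runge–Kutta methods of arbitrarily high order, linear problems, *Numer. Linear Algebra Appl.* 31 (2024), e2532.
2. O. Axelsson, M. Neytcheva, Numerical solution methods for implicit Runge–Kutta methods of arbitrarily high order, *Proceedings of Algoritmy*, 2020.
3. C. Bernardi, Y. Maday, Polynomial interpolation results in Sobolev spaces, *J. Comput. Appl. Math.* 43 (1992), 53–80.
4. I. Dravins, S. Serra-Capizzano, M. Neytcheva, Fine spectral analysis of preconditioned matrices and matrix-sequences arising from stage-parallel implicit Runge–Kutta methods of arbitrarily high order, arXiv:2302.04657; journal version in *SIAM J. Matrix Anal. Appl.* 45 (2024), 1007–1034.
5. A. Dutt, L. Greengard, V. Rokhlin, Spectral deferred correction methods for ordinary differential equations, *BIT* 40 (2000), 241–266.
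6. M. J. Gander, M. Outrata, Spectral analysis of implicit $s$-stage block Runge–Kutta preconditioners, *SIAM J. Sci. Comput.* 46 (2024), A2047–A2072.
7. E. Hairer, G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.
8. W. Hoffmann, J. J. B. de Swart, Approximating Runge–Kutta matrices by triangular matrices, *BIT* 37 (1997), 346–354.
9. P. J. van der Houwen, J. J. B. de Swart, Triangularly implicit iteration methods for ODE-IVP solvers, *SIAM J. Sci. Comput.* 18 (1997), 41–55.
10. J. Huang, J. Jia, M. Minion, Accelerating the convergence of spectral deferred correction methods, *J. Comput. Phys.* 214 (2006), 633–656.
11. K.-A. Mardal, T. K. Nilssen, G. A. Staff, Order-optimal preconditioners for implicit Runge–Kutta schemes applied to parabolic PDEs, *SIAM J. Sci. Comput.* 29 (2007), 361–375.
12. P. Nevai, *Orthogonal Polynomials*, Mem. Amer. Math. Soc. 213, 1979.
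13. S. A. Orszag, Spectral methods for problems in complex geometries, *J. Comput. Phys.* 37 (1980), 70–92.
14. M. Outrata, A. Rani, Spectral analysis of a class of IRK stage preconditioners for linear wave equations, arXiv:2609.34620.
15. S. V. Parter, E. E. Rothman, Preconditioning Legendre spectral collocation approximations to elliptic problems, *SIAM J. Numer. Anal.* 32 (1995), 333–385.
16. M. M. Rana, V. E. Howle, K. Long, A. Meek, W. Milestone, A new block preconditioner for implicit Runge–Kutta methods for parabolic PDE problems, *SIAM J. Sci. Comput.* 43 (2021), S475–S495.
17. I. Smears, Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method, *IMA J. Numer. Anal.* 37 (2017), 1961–1985.
18. B. S. Southworth, O. Krzysik, W. Pazner, H. De Sterck, Fast solution of fully implicit Runge–Kutta and discontinuous Galerkin in time for numerical PDEs, Part I: the linear setting, *SIAM J. Sci. Comput.* 44 (2022), A416–A443.
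19. G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975, Chapters VIII and XV.
20. M. Weiser, Faster SDC convergence on non-equidistant grids by DIRK sweeps, *BIT* 55 (2015), 1219–1241.
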